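# A Swap Proof of Non-Negative Adaptivity Gain for Modular Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brandt, Joachims, Yue and Bank proved that their two dynamic ranking algorithms, DynamicMyopic and DynamicLookahead, are in expectation no worse than the best static ranking. The result assumes a modular utility function and a known model of the user. We give a simpler proof under the same assumptions. Start from any static ranking, and swap each document into place when DynamicMyopic displays it. No swap has negative expected value, and the swaps turn the static ranking into the user's path. This proves the guarantee for DynamicMyopic with no auxiliary lemma and no value function. Applied to a user who stops clicking, it also gives the optimality of static sorting and, after one telescoping sum, the guarantee for DynamicLookahead.

### Categories and Subject Descriptors

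H.3.3 [Information Storage and Retrieval]: Retrieval models

### General Terms

Theory, Algorithms

### Keywords

Dynamic Ranking, Adaptivity Gain, Interchange Argument

## 1. INTRODUCTION

A user who expands or skips a search result reveals something about what she wants. A dynamic ranking uses this evidence to choose her next result. An optimal dynamic ranking cannot be worse than a static one, since it is free to ignore the evidence. For an efficient heuristic the matter is less clear, because its early choices may use up the documents that it needs later.

Brandt et al. [4] settled the question for two heuristics. Suppose that the utility function is modular, as Precision@k, DCG and nDCG are, and that the distribution of intents and the user's policy are known. Then DynamicMyopic and DynamicLookahead have non-negative *adaptivity gain*: from any point in a session, their expected utility is at least that of the best static continuation [4, Theorems 2 and 3]. The proof first identifies the static optimum. It then shows in a lemma that one round of feedback can only raise this optimum, and it ends with an induction for each algorithm.

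The present paper reverses that order and removes most of the steps. First, we observe that the exchange argument which justifies static sorting already proves the guarantee for DynamicMyopic. It suffices to perform the exchanges during the session, in the order of selection sort. Second, we obtain both the static optimum and the lemma of [4] as instances of this guarantee, so that neither needs an argument of its own. The guarantee for DynamicLookahead then follows by the usual telescoping sum. Both theorems are proved for every modular utility, user policy and pre-existing context, and no outside result is used.

## 2. RELATED WORK

The theorems belong to information retrieval, but their closest relatives are in stochastic control.

**Dynamic Retrieval.** The model, the algorithms and the theorems are due to Brandt et al. [4]. Raman et al. [8] give approximation guarantees for a two-level variant with submodular utilities. Sloan and Wang [11] formulate dynamic retrieval as a partially observable decision process.

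**Open-Loop Feedback and Rollout.** For modular utilities, DynamicMyopic is an open-loop feedback controller: it finds the best static plan, executes one step, and plans again. Such controllers are known to be no worse than the best static plan [1, Chapter 6]. DynamicLookahead is a rollout algorithm, and rollout has a similar improvement property [2, 3]. These arguments track the value of the current plan, as the proof in [4] does, and they are the simplest earlier proofs known to us. To apply them here, one must also show that sorting finds the best static plan. Our proof for DynamicMyopic does not use the value of any optimal plan. The telescoping step in our proof for DynamicLookahead is the standard rollout step.

**Interchange Arguments.** Swapping two items is the classical proof of the rearrangement inequality [6, Chapter X], which underlies the probability ranking principle [9]. Interchanges are also common in sequential decision problems [1]. Recent examples [7, 10] use them to prove that a greedy policy is optimal in specially structured models. Golovin and Krause [5] charge each item of a competing solution to a greedy step at which that item was available, and obtain approximation ratios under adaptive submodularity. Our swaps use availability in the same way. The technique is thus old. The contribution here is to notice that it gives the myopic guarantee directly, and that the other ingredients of [4] are special cases.

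## 3. DYNAMIC RANKED RETRIEVAL

We recall the model of [4]. Fix a query and a set $\mathcal D$ of $n$ candidate documents. The user has a hidden relevance profile $r$, drawn from a known distribution $P(r)$. The system displays documents one at a time, without repetition. The user answers each with a skip ($c=0$) or an expansion ($c=1$).

A *context* $h=(\sigma,\gamma)$ lists the documents displayed so far and the answers to them. We write $|h|$ for its length, $h_i$ for its first $i$ steps, and $\oplus$ for appending. A *user policy* $\pi$ specifies the probability $\pi(c\mid r,h,d)$ of answer $c$ when $d$ is displayed in context $h$. The policy is known to the system and otherwise arbitrary.

An algorithm, or ranking tree, chooses the next document as a function of the context. Bayes' rule therefore gives the same posterior whichever algorithm produced $h$:

$$P(r\mid h)\;\propto\;P(r)\prod_{i=1}^{|h|}\pi(\gamma_i\mid r,h_{i-1},\sigma_i). \tag{1}$$

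We consider only contexts of positive likelihood. In context $h$, the probability of answer $c$ to document $d$ is $P(c\mid h,d)=E[\pi(c\mid r,h,d)\mid h]$.

A list $\sigma$ has utility $U(\sigma\mid r)$, which we take to have finite mean. Sessions run until all $n$ documents have been displayed, and a cutoff at rank $k$ is expressed through $U$. We write $U(A\mid\pi,h)$ for the expected utility of the user's complete path, given $h$, when algorithm $A$ takes over at $h$. A *static continuation* of $h$ is a fixed ordering of $\mathcal D$ that begins with the documents of $h$.

## 4. ALGORITHMS

All three algorithms are from [4]. Each chooses among the documents not yet displayed, and may break ties by any rule that depends only on the context.

### 4.1 Algorithm for Static Ranking

Started at $h$, StaticMyopic (SM) repeatedly extends its list $\sigma$ by a document $d$ that maximizes

$$E[\,U(\sigma\oplus d\mid r)-U(\sigma\mid r)\mid h\,]. \tag{2}$$

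It never updates $h$, so its output is a static continuation. Let $V(h)=U(\mathrm{SM}\mid\pi,h)$.

### 4.2 Algorithms for Dynamic Ranking

DynamicMyopic (DM) also maximizes (2), but it updates $h$ after every answer.

DynamicLookahead (DL) displays a document $d$ that maximizes

$$Q(h,d)=\sum_{c}P(c\mid h,d)\,V\big(h\oplus(d,c)\big). \tag{3}$$

This is the expected utility of displaying $d$, reading the answer, and letting SM finish. The score in [4] is the marginal utility of $d$ plus the expected utility that SM adds below $d$. For $h=(\sigma,\gamma)$ that score equals $Q(h,d)-E[U(\sigma\mid r)\mid h]$, so it has the same maximizers.

## 5. THEORETICAL ANALYSIS

The guarantees concern the following class of utilities.

**DEFINITION 1.** *A utility function is **modular** if*

$$U(\sigma\mid r)=\sum_{i=1}^{|\sigma|} f(i)\,u(\sigma_i,r),\qquad f(1)\ge f(2)\ge\dots\ge 0 .$$

A cutoff at rank $k$ means that $f(i)=0$ for $i>k$. The definition in [4] also requires $u\ge0$, which we do not need.

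Let $\mu(d\mid h)=E[u(d,r)\mid h]$. At position $t$, the quantity (2) equals $f(t)\,\mu(d\mid h)$. Once $f(t)=0$, the remaining choices do not affect the utility. We may therefore assume that SM and DM always pick a remaining document with the largest $\mu(d\mid h)$.

### 5.1 Analyzing Static Rankings

Suppose that a list has $e$ at position $t$ and $d$ at position $j$. Swapping them changes its utility by

$$\big(f(t)-f(j)\big)\big(u(d,r)-u(e,r)\big). \tag{4}$$

It will also help to view static ranking as dynamic ranking for a user who has stopped clicking. Let $\pi^m$ be the policy that follows $\pi$ at the first $m$ positions and always skips afterwards. The later skips contribute factors of $1$ to (1), so the posterior no longer changes. Hence, under $\pi^m$, DM acts as SM from every context of length $m$. Taking $m=|h|$ and $m=|h|+1$ gives, for $|h|<n$,

$$U(\mathrm{DM}\mid\pi^{|h|},h)=V(h),\qquad U(\mathrm{DM}\mid\pi^{|h|+1},h)=Q(h,d^*), \tag{5}$$

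where $d^*$ is the document that DM displays at $h$.

### 5.2 Analyzing Dynamic Rankings

**DEFINITION 2.** *The **adaptivity gain** of algorithm $A$ at context $h$ is $U(A\mid\pi,h)-V(h)$.*

In [4], the utility already collected in $h$ is subtracted from both terms, which leaves the difference unchanged. Averaging over queries preserves non-negativity, so one query suffices. Theorems 1 and 2 below are Theorems 2 and 3 of [4].

**THEOREM 1.** *Let $U$ be modular. For every known user policy $\pi$, every context $h$, and every static continuation $\rho$ of $h$,*

$$U(\mathrm{DM}\mid\pi,h)\;\ge\;E[\,U(\rho\mid r)\mid h\,].$$

*In particular, DynamicMyopic has non-negative adaptivity gain.*

PROOF. Run DM from $h$, and keep on the side a list that is initially $\rho$. When DM chooses $d_t$ for position $t$, swap $d_t$ into position $t$ of the list. Let $j_t$ be the position it came from, and let $e_t$ be the document it displaced (possibly $d_t$ itself).

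Before this swap, the first $t-1$ entries of the list are the documents already displayed. So $j_t\ge t$, and $e_t$ was available to DM. After the last swap, the list is the user's path $\sigma$. By (4),

$$U(\sigma\mid r)-U(\rho\mid r)=\sum_{t=|h|+1}^{n}\big(f(t)-f(j_t)\big)\big(u(d_t,r)-u(e_t,r)\big).$$

The context $h_{t-1}$ determines $d_t$, $e_t$ and $j_t$. Given that context, the $t$-th term therefore has expectation

$$\big(f(t)-f(j_t)\big)\big(\mu(d_t\mid h_{t-1})-\mu(e_t\mid h_{t-1})\big). \tag{6}$$

The first factor is non-negative because $j_t\ge t$. The second is non-negative because DM chose $d_t$ when it could have chosen $e_t$. $\square$

Theorem 1 holds for every policy, including the two in (5). The first of them shows that the baseline $V(h)$ is the static optimum.

**COROLLARY 1.** *For modular $U$, StaticMyopic returns an optimal static continuation of every context.*

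PROOF. Apply Theorem 1 to $\pi^{|h|}$. $\square$

The second policy in (5) handles lookahead.

**THEOREM 2.** *Let $U$ be modular. For every known user policy $\pi$ and every context $h$, DynamicLookahead has non-negative adaptivity gain.*

PROOF. Run DL from $h$, and let $g=h_{t-1}$ be the context before step $t$. Apply Theorem 1 at $g$, with policy $\pi^{|g|+1}$ and with $\rho$ the output of SM. By (5), it says that $V(g)\le Q(g,d^*)$. Since DL maximizes $Q(g,\cdot)$,

$$V(g)\;\le\;\max_d Q(g,d)\;=\;E[\,V(h_t)\mid h_{t-1}=g\,].$$

Thus $E[V(h_t)\mid h]$ is non-decreasing in $t$. It equals $V(h)$ at $t=|h|$. At $t=n$ nothing is left to rank, so it equals $U(\mathrm{DL}\mid\pi,h)$. $\square$

## 6. EVALUATING THE ADAPTIVITY GAIN

The proof of Theorem 1 discards nothing. If $\rho$ is the output of SM, the adaptivity gain of DM is exactly the expected sum of the terms (6).

For example, take three documents $x,y,z$ and two equally likely profiles, with relevant sets $\{x,y\}$ and $\{z\}$. Let $u$ be binary relevance, and let the user expand exactly the relevant documents. Initially all three documents tie. Suppose that SM returns $(x,y,z)$ and that DM also starts with $x$. After an expansion, DM continues with $y,z$, and the list never changes. After a skip, it swaps $z$ with $y$. The gain is therefore $\tfrac12\big(f(2)-f(3)\big)$.

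Here the expected relevances by position are $(\tfrac12,1,0)$ for DM and $(\tfrac12,\tfrac12,\tfrac12)$ for SM. So the theorem cannot be proved by comparing the two algorithms one position at a time. The example also shows that the monotonicity of $f$ cannot be dropped, since positive weights with $f(3)>f(2)$ make the gain negative.

## 7. DISCUSSION AND FUTURE WORK

The earlier proofs have four ingredients:

1. the optimality of sorting, which rests on an exchange argument;
2. the decomposition of a static optimum into its first document and an optimal remainder;
3. the interchange of a maximum with an expectation over the next answer;
4. an induction that carries this one-step comparison through the session.

For DynamicMyopic, we use only the exchange argument from the first item. For DynamicLookahead the saving is smaller. The second and third items disappear, because the inequality $V(g)\le Q(g,d^*)$, which is Lemma 1 of [4], is an instance of Theorem 1. The fourth remains as a telescoping sum.

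The swap proof also tolerates estimation error. Suppose that a myopic ranker uses estimates within $\varepsilon$ of $\mu(d\mid g)$ for every document $d$ and context $g$. Then the second factor in (6) is at least $-2\varepsilon$, and the first lies in $[0,f(t)]$. For modular $U$, the ranker's expected utility thus falls short of the static optimum by at most $2\varepsilon\sum_{t=|h|+1}^{n}f(t)$.

Modularity enters through (4), where the effect of a swap does not depend on the other documents. This fails for average precision, for which even StaticMyopic can be suboptimal [4]. Whether swaps yield useful approximate guarantees for such measures is a question we leave open.

## 8. CONCLUSIONS

For modular utilities and a known user model, a session of DynamicMyopic can be read as a selection sort of any static ranking, in which no swap loses expected utility. This proves its guarantee directly. Applying that guarantee to users who stop clicking gives the static optimum and, with one telescoping sum, the guarantee for DynamicLookahead.
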